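# Sharp Posterior Contraction Exponents for Shape-Restricted Regression with Squared Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lenk and Choi (2017) model a monotone ($q=1$) or monotone convex ($q=2$) regression function by taking its $q$th derivative to be the square of a Gaussian cosine series. They prove posterior consistency under a boundedness assumption. This paper determines the contraction rate of their untruncated hierarchical prior, up to logarithmic factors, for Gaussian errors with unknown variance and a quasi-uniform design. Over the shape-restricted functions in a Hölder ball of order $s\ge q$, the rate is $n^{-r/(2r+1)}$ with $r=\min(s,q+3/2)$. The sample paths need not be bounded, and the true derivative may vanish. If the true $(q+1)$th derivative is zero at both endpoints, the ceiling $q+3/2$ rises to $q+5/2$. Lower bounds show that both ceilings are exact. For arbitrary designs and a $C^q$ truth of the given shape, we obtain the rate $n^{-q/(2q+1)}\log n$. Finally, a modified prior attains $n^{-s/(2s+1)}(\log n)^{3/2}$ in the empirical norm for every $s\ge q$ and every design.

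*Key words and phrases:* Adaptive estimation, convex regression, Gaussian chaos, isotonic regression, posterior contraction, saturation, shape-preserving approximation.

## 1. Introduction

Growth curves, dose-response curves, and cost functions are often both smooth and monotone or convex. They may also have plateaus or linear stretches, which place them on the boundary of the constraint set. A good prior should enforce the shape, exploit unknown smoothness, and continue to do so on that boundary. Lenk and Choi (2017) enforce the shape by writing a derivative as the square of a Gaussian process. Building on Choi and Schervish (2007) and Shively, Sager and Walker (2009), their Theorem 2 gives posterior consistency for uniformly bounded regression functions. They leave rates of contraction open.

Rates are known for several other constructions. Lin and Dunson (2014) project Gaussian processes onto the monotone cone, and Chakraborty and Ghosal (2021) obtain the rate $n^{-1/3}$ by projecting a posterior on step functions. Han (2021) gives oracle rates for hierarchical priors in isotonic and convex regression. Kim and Mak (2026) obtain $n^{-1/3}$, up to logarithms, for a spike-and-slab monotone model. Shen and Ghosal (2015) obtain adaptive rates for spline priors, and treat constrained coefficients when the truth satisfies the constraint strictly. The closest rate we know for a squared Gaussian process is due to Grant and Leslie (2019). For an $s$-smooth Poisson intensity bounded away from zero, it is $n^{-s/(4s+1)}$ in one dimension, up to logarithms.

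Two difficulties prevent a direct use of the Gaussian process theory of van der Vaart and van Zanten (2009). First, a smooth nonnegative function need not have a smooth square root (Glaeser (1963) and Ray and Schmidt-Hieber (2017)). Moreover, optimal rates require an approximation that gains $q$ orders on integration. Second, the Lenk–Choi hyperpriors have polynomial tails in the effective dimension and in the scale, so the usual sieves omit too much prior mass.

This paper resolves the first difficulty with a duality argument for a cone of functions that have analytic square roots. It resolves the second with bounds for the squared process that hold for all hyperparameter values. For quasi-uniform designs, the result is the exact contraction exponent on three scales of Hölder classes. The prior adapts at the minimax exponent up to smoothness $q+3/2$, whatever the zero set of the derivative. Beyond that level it meets one obstruction caused by the cosine basis and another caused by the square. A modified prior removes both.

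Section 2 describes the model and the priors. Section 3 states the results, and Section 4 concludes. All proofs follow in the Supplementary Materials.

## 2. Shape-Restricted Spectral Analysis Regression

We observe
$$Y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$
where $x_i\in[0,1]$ and the errors are independent $N(0,\sigma^2)$. The true parameter is $(f_0,\sigma_0)$, with $\sigma_0>0$ fixed, and $E_0$ denotes expectation under it. Let $Q_n$ be the empirical measure of the design and $\|\cdot\|_n$ the norm of $L^2(Q_n)$. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,1]$.

### 2.1. Spectral representation

Fix $q\in\{1,2\}$. Let $Tu$ be the $q$-fold integral of $u$ from $0$, centered to have mean zero on $[0,1]$. With $\varphi_0=1$ and $\varphi_j(x)=\sqrt2\cos(\pi jx)$, the model is
$$f(x)=\beta+\alpha(x-\tfrac12)+T(Z^2)(x),\qquad Z=\sum_{j=0}^\infty\theta_j\varphi_j . \tag{2.2}$$
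Here $\alpha=0$ if $q=1$, and $\alpha\ge0$ if $q=2$. The decreasing and concave models follow by reflection. If the intercept is omitted, all results apply to centered $f_0$.

### 2.2. Smoothing priors

The prior $\Pi$ is that of Lenk and Choi (2017). The parameters $\sigma,\tau,\gamma$ are independent, with $\sigma^2$ inverse gamma and $\gamma$ exponential. The distribution of $\tau^2$ is inverse gamma (the T Smoother) or exponential (the Lasso Smoother). Given these, the remaining parameters are independent, and
$$\theta_j\sim N(0,\sigma\tau^2e^{-j\gamma}),\qquad j\ge1. \tag{2.3}$$
Further, $\theta_0$ is $N(0,\sigma v_\theta^2)$ truncated to $[0,\infty)$, and $\beta\sim N(m_\beta,\sigma^2v_\beta^2)$. When $q=2$, $\alpha$ is $N(m_\alpha,\sigma^2v_\alpha^2)$ truncated to $[0,\infty)$. The prior depends neither on $n$ nor on the smoothness of $f_0$.

## 3. Posterior Contraction

Let $\|f\|_{C^s}$ be the maximum of the supremum norms of the continuous derivatives $f,\dots,f^{(\lfloor s\rfloor)}$ and, for noninteger $s$, the Hölder constant of order $s-\lfloor s\rfloor$ of the last one. For $s\ge q$ and $L\ge2$, consider three nested classes.

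- $\mathcal F_1^s(L)$ consists of all $f$ with $\|f\|_{C^s}\le L$, $f'\ge0$, and $f^{(q)}\ge0$.
- $\mathcal F_2^s(L)$ adds the condition $f^{(q+1)}(0)=f^{(q+1)}(1)=0$ when $s>q+1$.
- $\mathcal F_3^s(L)$ further requires that $f^{(q)}\ge1/L$ and that the even, 2-periodic extension of $f^{(q)}$ have $C^{s-q}(\mathbb R)$ norm at most $L$.

Put
$$r_1=\min(s,q+\tfrac32),\qquad r_2=\min(s,q+\tfrac52),\qquad r_3=s .$$

### 3.1. Upper bounds

The first theorem turns both conclusions of Theorem 2 of Lenk and Choi (2017) into rates, and removes its boundedness assumption.

**Theorem 1.** *There is a constant $M$ such that, uniformly over all designs and all $f_0\in\mathcal F_1^q(L)$,*
$$E_0\,\Pi\big\{\|f-f_0\|_n+|\sigma-\sigma_0|>Mn^{-q/(2q+1)}\log n\mid Y^n\big\}\to0 .$$
*If the covariates are a random sample from any distribution $Q$ on $[0,1]$, independent of the errors, the same rate holds for the Hellinger distance between the joint distributions of $(X,Y)$.*

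Faster rates use the following quasi-uniformity condition.

**Condition D.** There is $A_0$ such that, for large $n$, $|I|/A_0\le Q_n(I)\le A_0|I|$ for all intervals $I\subset[0,1]$ of length $|I|\ge(\log n)^2/n$.

Equispaced designs satisfy this condition. So does almost every random sample from a density bounded away from zero and infinity.

**Theorem 2.** *Assume Condition D. Let $s\ge q$, $k\in\{1,2,3\}$, and $r=r_k$. There is a constant $M$ such that, uniformly over $f_0\in\mathcal F_k^s(L)$,*
$$E_0\,\Pi\big\{\|f-f_0\|_n+\|f-f_0\|_2+|\sigma-\sigma_0|>Mn^{-r/(2r+1)}(\log n)^{3/2}\mid Y^n\big\}\to0 .$$

### 3.2. Lower bounds

The ceilings in $r_1$ and $r_2$ are properties of the posterior itself.

**Theorem 3.** *Assume Condition D. In each of the cases below there is $c>0$ such that*
$$E_0\,\Pi\big\{\min(\|f-f_0\|_n,\|f-f_0\|_2)\le c\,n^{-r/(2r+1)}(\log n)^{-3r}\mid Y^n\big\}\to0 .$$

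*(a) $r=q+3/2$, and $f_0\in C^{q+2}[0,1]$ is any fixed function with $f_0'\ge0$ and $f_0^{(q)}\ge0$ such that $f_0^{(q+1)}$ is nonzero at one endpoint at least.*

*(b) $r=q+5/2$, and $f_0=f_{0n}$ is a suitable sequence in $\mathcal F_2^s(L)$, for any given $s\ge q+5/2$.*

Each class contains $x^q/q!$ and all its sufficiently small $C^s$ perturbations supported in $[1/4,3/4]$. The usual minimax lower bound $n^{-s/(2s+1)}$ therefore applies (Tsybakov (2009)), and no posterior contracts uniformly faster (Ghosal, Ghosh and van der Vaart (2000)). Together with Theorem 3, this shows that the exponent in Theorem 2 is exact for every $s\ge q$ and every $k$. Table 1 lists its largest values. For example, the monotone model learns $f_0(x)=x+x^2$ at the rate $n^{-5/12}$, up to logarithms, and no faster.

Table 1. Worst-case rates for large $s$ under Condition D, up to logarithms.

| Class | $q=1$ | $q=2$ | Obstruction |
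|---|---|---|---|
| $\mathcal F_1^s$ | $n^{-5/12}$ | $n^{-7/16}$ | Cosines have zero slope at the endpoints |
| $\mathcal F_2^s$ | $n^{-7/16}$ | $n^{-9/20}$ | Complex zeros of a square have even order |
| $\mathcal F_3^s$ | $n^{-s/(2s+1)}$ | $n^{-s/(2s+1)}$ | None |

### 3.3. Squared-modulus priors

A change of variable removes the first obstruction, and replacing the square by a squared modulus removes the second. Define $\Pi^*$ by replacing $Z^2(x)$ in (2.2) with
$$\Big|\sum_{j=0}^\infty\theta_je^{\mathrm ijt(x)}\Big|^2=\sum_{j,l=0}^\infty\theta_j\theta_l\cos\{(j-l)t(x)\},\qquad t(x)=\arccos(1-2x). \tag{3.1}$$
Give $\tau^2$ and $1/\gamma$ exponential distributions, and keep the rest of Section 2.2. The function $f$ still depends on the same real coefficients through a quadratic form.

**Theorem 4.** *For every $s\ge q$ there is a constant $M$ such that, uniformly over all designs and all $f_0\in\mathcal F_1^s(L)$,*
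$$E_0\,\Pi^*\big\{\|f-f_0\|_n+|\sigma-\sigma_0|>Mn^{-s/(2s+1)}(\log n)^{3/2}\mid Y^n\big\}\to0 .$$

## 4. Conclusion

For quasi-uniform designs, the Lenk–Choi prior is minimax adaptive up to logarithms on $\mathcal F_1^s(L)$, $s\ge q$, exactly when $s\le q+3/2$. In that range, flat regions and heavy-tailed hyperpriors cost nothing in the exponent. The prior $\Pi^*$ extends adaptation in the empirical norm to all $s\ge q$.

Several questions remain. The powers of $\log n$ in Theorems 2 and 3 do not match, and Theorem 3(b) is a worst-case statement in which the truth varies with $n$. We have not treated the U-shaped, S-shaped, spike-and-slab, or additive models.

## Supplementary Materials

Constants $c,C>0$ may depend on $q,s,L,\sigma_0,A_0$ and the fixed constants of the prior, and $n$ is taken large. Write $g=f_0^{(q)}$, so that $f_0=\beta_0+\alpha_0(x-\frac12)+Tg$, with $\alpha_0=f_0'(0)$ if $q=2$ and $\alpha_0=0$ otherwise. Put $u_j=\langle u,\varphi_j\rangle$ and $\|u\|_{(t)}^2=\sum_{j\ge0}(1\vee j)^{2t}u_j^2$. Direct integration gives
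$$\|Tu\|_2\le C\|u\|_{(-q)},\qquad \|Tu\|_\infty+\|(Tu)'\|_1\le3\|u\|_1 . \tag{S.1}$$
Let $|\cdot|$ denote the Euclidean norm. For fixed $\alpha,\beta$, the Cauchy–Schwarz inequality gives
$$\|f_\theta-f_{\tilde\theta}\|_\infty\le C|\theta-\tilde\theta|(|\theta|+|\tilde\theta|). \tag{S.2}$$
This also holds for (3.1), because $dx=\frac12\sin t\,dt$.

Let $\mathcal P(m)$ be the piecewise polynomials of degree at most two with at most $m$ pieces and free knots. Their restrictions to the design lie in a union of at most $(n+1)^m$ subspaces of dimension at most $3m$.

### S1. Tests and prior mass

The first lemma follows the testing scheme of Ghosal and van der Vaart (2007). We use part (a) for lower bounds as in Castillo (2008).

**Lemma 1.** *Let $D\to\infty$ and $D\le d=o(n)$. Suppose that a prior $\Pi$ satisfies*
$$\Pi\{\|f-f_0\|_n^2\le C_0D/n,\ |\sigma-\sigma_0|\le1/n\}\ge e^{-C_0D}. \tag{S.3}$$
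*There are $C_1$ and $M$, depending only on $C_0$ and $\sigma_0$, for which the following hold uniformly in $f_0$ and the design.*

*(a) Events of prior probability at most $e^{-C_1D}$ have expected posterior probability tending to zero.*

*(b) Let $\mathcal V$ be a family of at most $e^d$ subspaces of $\mathbb R^n$, each of dimension at most $d$. Suppose that, outside an event as in (a), either $\sigma>4\sigma_0$ or*
$$\min_{V\in\mathcal V}\operatorname{dist}_n(f,V)\le\tfrac12\|f-f_0\|_n+\sqrt{d/n}. \tag{S.4}$$
*Then $E_0\Pi\{\|f-f_0\|_n+|\sigma-\sigma_0|>M\sqrt{d/n}\mid Y^n\}\to0$.*

*Proof.* On the set in (S.3), the log likelihood ratio has mean at least $-CD$ and variance at most $CD$. By the inequalities of Jensen and Chebyshev, the integrated likelihood ratio exceeds $e^{-(C_1-1)D}$ with probability $1-O(1/D)$, for a suitable $C_1$. Fubini's theorem gives (a).

For (b), adjoin $f_0$ to each $V$, and let $P_V$ be the orthogonal projection. With $e=(Y_i-f_0(x_i))_i$, accept the truth when
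$$\max_V|P_Ve|\le4\sigma_0\sqrt d\qquad\text{and}\qquad\big||e|-\sigma_0\sqrt n\big|\le\sigma_0\sqrt d .$$
Gaussian concentration and a union bound show that the type I error tends to zero.

Under $(f,\sigma)$, write $e=\Delta+\sigma\xi$, with $\Delta=((f-f_0)(x_i))_i$ and $\xi$ standard normal. If $\sigma>4\sigma_0$, Anderson's inequality bounds the acceptance probability by $P(|\xi|\le\sqrt n/2)\le e^{-cn}$. Otherwise take $V$ from (S.4). For a large constant $t$, both $|P_V\xi|$ and $||\xi|-\sqrt n|$ are at most $t\sqrt d$ with probability at least $1-e^{-C_1d}$. Acceptance then forces
$$\tfrac12|\Delta|-\sqrt d\le|P_V\Delta|\le4\sigma_0(1+t)\sqrt d,\qquad \sqrt n|\sigma-\sigma_0|\le|\Delta|+\sigma_0(1+4t)\sqrt d .$$
For large $M$, the type II error at the alternatives in (b) is therefore at most $e^{-C_1D}$, outside the exceptional event. Fubini's theorem and the bound on the integrated likelihood ratio finish the proof. ∎

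**Lemma 2.** *Let $n^{-1/3}\le h\to0$. Suppose that $f_*$ has bounded parameters $\beta_*$ and $\alpha_*\ge0$, and coefficients with $\theta_0^*\ge0$ and $\sum_j\theta_j^{*2}e^{2jh}\le C\log n$. Under $\Pi$, or under $\Pi^*$ for model (3.1), the event*
$$\{\|f-f_*\|_\infty\le n^{-1/2},\ |\sigma-\sigma_0|\le1/n\}$$
*has probability at least $\exp\{-Ch^{-1}(\log n)^2\}$.*

*Proof.* Require $\gamma\in[h,2h]$ and $\tau^2\in[1,2]$, and require $\sigma,\beta,\alpha,\theta_0$ to be within $1/n$ of their targets. This has probability at least $n^{-C}e^{-C/h}$.

Condition on these parameters, and let $J=\lceil4h^{-1}\log n\rceil$. Each event $|\theta_j|\le n^{-2}$, $1\le j\le J$, has probability at least $cn^{-2}$. By Markov's inequality, $\sum_{j>J}\theta_j^2\le n^{-3}$ with probability at least $1/2$. Hence $\sum_{j\ge1}\theta_j^2\le n^{-2}$ with probability at least $e^{-CJ\log n}$. By the Cameron–Martin formula and symmetry, centering this ball at $(\theta_j^*)_{j\ge1}$ costs at most the factor
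$$\exp\Big\{-\sum_{j\ge1}\theta_j^{*2}e^{j\gamma}/(2\sigma\tau^2)\Big\}\ge n^{-C}.$$
Now apply (S.2). ∎

### S2. Approximation by analytic squares

In this section, functions on $[0,1]$ are extended to be even and 2-periodic. Let
$$\chi_h(x)=\frac1{2h}\operatorname{sech}\frac{\pi x}{2h}.$$
This is the classical Poisson kernel of a strip, and its Fourier transform is $\operatorname{sech}(h\xi)$. Let $\mathcal C_h$ be the convex cone of functions $\chi_h*\mu$ with $\mu\ge0$ continuous, even, and 2-periodic.

**Lemma 3.** *Every $G\in\mathcal C_h$ equals $(\sum_j\theta_j^*\varphi_j)^2$ for some real coefficients with $\theta_0^*\ge0$ and $\sum_j\theta_j^{*2}e^{\pi jh}\le3\int_0^1G$.*

*Proof.* We may assume $\mu\not\equiv0$. Since $\operatorname{Re}\cosh(a+\mathrm ib)=\cosh a\cos b$, the kernel is analytic with positive real part for $|\operatorname{Im}z|<h$. Also, $|\chi_h(x+\mathrm ih/2)|\le\sqrt2\chi_h(x)$. The function $G$ inherits both properties. Its principal square root $Z_*$ is thus analytic in the strip, even, and periodic. Parseval's identity on the line $\operatorname{Im}z=h/2$ gives
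$$\sum_j\theta_j^{*2}\cosh(\pi jh)=\frac12\int_{-1}^1|G(x+\mathrm ih/2)|\,dx\le\sqrt2\int_0^1G .\qquad∎$$

**Lemma 4.** *Let $f_0\in\mathcal F_k^s(L)$ and $r=r_k$. For small $h$, there is $G\in\mathcal C_h$ with $\|G-g\|_{(-q)}\le Ch^r$. In particular, $\int_0^1G\le C$.*

*Proof.* Put $b=r-q$. The extension of $g$ has bounded $C^b$ norm, read as the Lipschitz norm if $b=1$, except when $k=1$ and $1<b\le3/2$. In that case, subtract from $g$ a quadratic with the same endpoint slopes. The remainder has a $C^b$ extension, and the quadratic has coefficients $O(j^{-2})$. In all cases, Jackson's theorem gives
$$\sum_{j\ge m}g_j^2\le Cm^{-2b},\qquad m\ge1. \tag{S.5}$$

If $k=3$ and $b>5/2$, take $\mu=\sum_{j\le1/h}\cosh(\pi jh)g_j\varphi_j$. Then $\|\mu-g\|_\infty\le C\sum_{j\ge1}jh\cdot j^{-b}\le Ch$, so $\mu\ge0$. The function $\chi_h*\mu$ is a partial sum of $g$, and (S.5) proves the claim. From now on $b\le5/2$.

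*Step 1: duality.* Projection onto the closure of a convex cone in Hilbert space gives
$$\inf_{G\in\mathcal C_h}\|G-g\|_{(-q)}=\sup\{-\langle g,u\rangle:\ \|u\|_{(q)}\le1,\ \chi_h*u\ge0\}. \tag{S.6}$$
Fix such a $u$, and put $\psi=\chi_h*u$. Then $\psi\ge0$ and $\|\psi^{(q)}\|_2\le\pi^q$.

Let $B\ge1$ be a constant to be chosen. Take $H\in[Bh,2Bh]$ with $1/H$ an integer. Fix a smooth even $\zeta$, supported in $[-1,1]$, with $\int\zeta=1$ and $\int x^2\zeta=0$. Put $\zeta_H=H^{-1}\zeta(\cdot/H)$ and
$$R=-\frac{h^2}{2}\zeta_H''+\frac{h^4}{24}\zeta_H^{(4)} .$$
Then $R$ is supported in $[-H,H]$, and $|R|\le C_2B^{-2}/H$ with $C_2$ independent of $B$. The function $u-\psi-R*\psi$ has coefficients $\rho_ju_j$, where
$$\rho_j=1-\operatorname{sech}(t)\Big\{1+\Big(\frac{t^2}2+\frac{t^4}{24}\Big)\hat\zeta(tH/h)\Big\},\qquad t=\pi jh .$$
Since $\hat\zeta(\xi)=1+O(\xi^4)$, we have $|\rho_j|\le C_B\min\{(jh)^6,1\}$. Summing (S.5) over dyadic blocks, with $0<r<6$, yields
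$$|\langle g,u-\psi-R*\psi\rangle|\le\Big(\sum_{j\ge1}\rho_j^2j^{-2q}g_j^2\Big)^{1/2}\le C_Bh^r. \tag{S.7}$$

*Step 2: positivity.* Divide $[0,1]$ into cells $I$ of length $H$. Let $3I$ and $9I$ be their concentric dilates. For a continuous $v\ge0$, let $\bar v_I$ be its mean on $3I$, and let $E_I(v)$ be its uniform distance on $9I$ from the affine functions. An affine function that is nonnegative on $9I$ varies by a factor of at most two on $3I$. Applying this to the best approximation plus $E_I(v)$ gives
$$\max_{3I}v\le2\min_{3I}v+4E_I(v). \tag{S.8}$$

Call $I$ *critical* if $\min_{3I}g<E_I(g)$. If $I$ is not critical, or if $\min_{3I}\psi\ge E_I(\psi)$, then (S.8) gives $\bar g_I\bar\psi_I\le6\overline{(g\psi)}_I$. In the remaining case it gives $\bar g_I\bar\psi_I\le36E_I(g)E_I(\psi)$. Therefore
$$|\langle g,R*\psi\rangle|\le\frac{9C_2}{B^2}H\sum_I\bar g_I\bar\psi_I\le\frac{324C_2}{B^2}\Big\{\langle g,\psi\rangle+H\sum_{I\text{ critical}}E_I(g)E_I(\psi)\Big\}.$$
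Fix $B$ with $B^2\ge324C_2$. Taylor's formula gives $E_I(\psi)^2\le CH^{2q-1}\int_{9I}|\psi^{(q)}|^2$, so $H\sum_IE_I(\psi)^2\le CH^{2q}$. With (S.7), we obtain
$$-\langle g,u\rangle\le Ch^r+Ch^q\Big\{H\sum_{I\text{ critical}}E_I(g)^2\Big\}^{1/2}. \tag{S.9}$$

*Step 3: critical cells.* It remains to bound the quantity in braces by $CH^{2b}$. If $b\le2$, a function of bounded $C^b$ norm has $E_I\le CH^b$. The extension of the quadratic subtracted above has $E_I\le CH$ on a bounded number of cells, and $E_I\le CH^2$ elsewhere. It contributes $CH^3$, which suffices because it occurs only for $b\le3/2$.

Now let $\kappa=b-2\in(0,1/2]$, and let $L'$ bound the $C^b$ norm of the extension. For a cell with center $c_I$, put
$$t_I=|g''(c_I)|,\qquad \ell_I=\{t_I/(8L')\}^{1/\kappa}\le1 .$$
Then $E_I(g)\le C(H^2t_I+H^b)$, so the cells with $\ell_I\le H$ contribute $CH^{2b}$. Let $\mathcal I$ be the remaining critical cells. For $I\in\mathcal I$ we have $E_I(g)\le CH^2t_I$, and (S.8) gives $0\le g\le CH^2t_I$ on $I$.

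We claim that the intervals $[c_I-\ell_I,c_I+\ell_I]$, $I\in\mathcal I$, have bounded overlap. Suppose that $x$ lies in the interval belonging to $I$. Put $t=|g''(x)|$ and $\ell=\{t/(2L')\}^{1/\kappa}$. Then $0<t_I\le8t/7$ and $2\ell_I\le\ell$, so $I$ lies in
$$W=\{y\in[x-\ell,x+\ell]:0\le g(y)\le CH^2t\}.$$
On $[x-\ell,x+\ell]$ we have $|g''|\ge t/2$. The set $W$ contains three points separated by at least $|W|/3$, where $|W|$ is its measure. Their second divided difference gives $t/4\le CH^2t/|W|^2$. Thus $|W|\le CH$, and $W$ contains a bounded number of cells. This proves the claim.

It follows that $\sum_{\mathcal I}\ell_I\le C$. Since $\ell_I>H$ and $2\kappa\le1$,
$$H\sum_{\mathcal I}E_I(g)^2\le CH^5\sum_{\mathcal I}\ell_I^{2\kappa}\le CH^{4+2\kappa}\sum_{\mathcal I}\ell_I\le CH^{2b}.$$
The lemma follows from (S.6) and (S.9). ∎

### S3. Cosine polynomials and their squares

Let $V_K$ be the space of functions whose $q$th derivative lies in the span of $\varphi_0,\dots,\varphi_K$. Its dimension is $K+q+1$.

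**Lemma 5.** *The following hold for large $K$.*

*(a) If $u\in V_K$, then $\|u^{(q)}\|_2\le CK^q\|u\|_2$ and $\|u'\|_2\le CK\|u\|_2$.*

*(b) If $f_0$ is as in Theorem 3(a), then $\|u-f_0\|_2\ge c(f_0)K^{-q-3/2}$ for all $u\in V_K$.*

*(c) Let $g^{[K]}(x)=a_0\{\cos^2(\pi x)+\sinh^2(\pi/K)\}$ with $a_0>0$. If $u\in V_K$ and $u^{(q)}=P^2$ for a cosine polynomial $P$, then $\|u-Tg^{[K]}\|_2\ge ca_0K^{-q-5/2}$.*

*Proof.* (a) Use the orthonormal basis $e_j=\sqrt2\sin(\pi jx)$ if $q=1$, and $e_j=\varphi_j$ if $q=2$. Then $u=v+\tilde p$, where $v$ lies in the span of $\{e_j:j\le K\}$ and $\tilde p$ is the component orthogonal to that span of a polynomial $p$ of degree at most $q$. Integration by parts gives $\langle p,e_j\rangle=\{a_1+(-1)^ja_2\}j^{-q}$ for $j\ge1$, with $|p^{(q)}|\le C(|a_1|+|a_2|)$. Hence
$$\|\tilde p\|_2\ge c(|a_1|+|a_2|)K^{1/2-q},\qquad\|\tilde p^{(q)}\|_2\le C(|a_1|+|a_2|)K^{1/2}.$$
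Also $\|v^{(q)}\|_2\le(\pi K)^q\|v\|_2$, so orthogonality gives the first inequality. For $q=2$, the second follows from the interpolation bound $\|u'\|_2\le C(K\|u\|_2+K^{-1}\|u''\|_2)$.

(b) Two integrations by parts give
$$g_j=\sqrt2(\pi j)^{-2}\{(-1)^jg'(1)-g'(0)+o(1)\}.$$
For at least one parity of $j$, the leading term is nonzero. Let $w=\sum(\varphi_j-\varphi_{j+2K})$, summed over the $j\in(K,3K]$ of that parity. Then $|\langle g,w\rangle|\ge c/K$ and $\|w^{(q)}\|_2\le CK^{q+1/2}$. Moreover, $w$ is orthogonal to $u^{(q)}$, and $w$ and $w'$ vanish at both endpoints. Thus $|\langle g,w\rangle|=|\langle f_0-u,w^{(q)}\rangle|$, and the claim follows.

(c) The function $P^2-g^{[K]}$ is a cosine polynomial of degree at most $K$. By Cauchy–Schwarz and (a),
$$|P^2(z)-g^{[K]}(z)|\le CK^{q+1/2}\|u-Tg^{[K]}\|_2\qquad\text{for }|\operatorname{Im}z|\le2/K .$$
As $K\to\infty$, $K^2g^{[K]}(\frac12+v/K)\to a_0\pi^2(v^2+1)$ locally uniformly in $v\in\mathbb C$. So $g^{[K]}$ has exactly one zero inside the circle $|z-\frac12-\mathrm i/K|=1/K$, and has modulus at least $a_0K^{-2}$ on it. If the claim failed for a small enough $c$, Rouché's theorem would give $P^2$ exactly one zero inside the circle, counted with multiplicity. This is impossible for a square. ∎

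### S4. The squared process at arbitrary hyperparameters

The next lemma replaces tail conditions on the hyperpriors. Its second part says that a rough draw is, with overwhelming probability, much closer to a spline with few knots than to $f_0$. The choice of knots follows the equal-mass idea of Birman and Solomyak (1967).

**Lemma 6.** *Let $N\to\infty$ be integers with $N\le n^{2/5}$, and put $J=\lceil10N\log n\rceil$ and $K=2J$. Under $\Pi$, condition on $(\beta,\alpha,\sigma,\tau,\gamma,\theta_0)$. Each statement below holds with probability at least $1-e^{-cN}$, uniformly in the conditioning values.*

*(a) If $\gamma>1/N$, there is $\tilde f\in V_K$ whose $q$th derivative is the square of a cosine polynomial, such that*
$$\|f-\tilde f\|_\infty+\|f'-\tilde f'\|_1\le n^{-2}\|f\|_2 .$$

*(b) If $\gamma\le1/N$ and $A$ is a given positive integer, then*
$$\|f'\|_1\le C\|f\|_2,\qquad\operatorname{dist}_n\{f,\mathcal P(2AN)\}\le CA^{-1/2}\|f-f_0\|_2 ,$$
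*where $c$ and $C$ do not depend on $A$ or $f_0$.*

*(c) If $\gamma\le1/N$, and $\eta>0$ and a bounded $w$ with $\int w=0$ are given, then $|\langle Z^2,w\rangle|\le\eta\|f\|_2$. Here $c$ depends on $\eta$ and $w$.*

*Proof.* Write $\lambda=\sigma\tau^2$ and $\lambda_j=\lambda e^{-j\gamma}$.

(a) For $m\ge0$, we have $\sum_{j>m}\lambda_j\le\lambda Ne^{-m\gamma}$. Gaussian concentration gives
$$\Pr\Big(\sum_{j>m}\theta_j^2>4\lambda Ne^{-m\gamma}\Big)\le e^{-N/2}. \tag{S.10}$$
A chi-squared bound gives $\sum_{j=1}^N\theta_j^2\ge\lambda Ne^{-N\gamma}/2$ with probability at least $1-e^{-N/16}$. Taking $m=J$, we get
$$\sum_{j>J}\theta_j^2\le8e^{-(J-N)\gamma}|\theta|^2\le Cn^{-10}|\theta|^2. \tag{S.11}$$
Define $\tilde f$ by replacing $Z$ with $P=\sum_{j\le J}\theta_j\varphi_j$. By (S.11) and Lemma 5(a),
$$\|Z^2-P^2\|_1\le Cn^{-5}\|P^2\|_1\le Cn^{-5}K^q\|\tilde f\|_2\le Cn^{-3}\|\tilde f\|_2 .$$
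Now (S.1) gives first $\|\tilde f\|_2\le2\|f\|_2$, and then (a).

For the rest of the proof, $\gamma\le1/N$. Put $S=\theta_0^2+\sum_{j\ge1}\lambda_j$ and $a=(\lambda S)^{1/2}$. Since $\lambda/(2\gamma)\le\sum_{j\ge1}\lambda_j\le\lambda/\gamma$, we have $\lambda N\le2S$. Also $EZ^2(x)-S=\sum_{j\ge1}\lambda_j\cos(2\pi jx)$, and positivity of the Poisson kernel gives
$$\|EZ^2-S\|_1\le\lambda. \tag{S.12}$$

*Step 1: averages.* For fixed $0\le v\le1$, the variable $\langle Z^2,v\rangle^{1/2}$ is a $\sqrt\lambda$-Lipschitz function of the standardized coefficients. Its variance is at most $\lambda$, and its second moment is $S\int v+O(\lambda)$. As $\lambda\le2S/N$, Gaussian concentration gives, for each $\eta'>0$,
$$\Pr\Big\{\Big|\langle Z^2,v\rangle-S\int v\Big|>\eta'S\Big\}\le e^{-c(\eta')N}. \tag{S.13}$$
Fix a smooth $v_0$, compactly supported in $(0,1)$, with $0\le v_0\le1$ and $v_0=1$ on $[1/4,3/4]$. Applying (S.13) to $1$ and $v_0$ gives, with the required probability,
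$$\|Z^2\|_1\le2S\le C\langle Z^2,v_0\rangle=C|\langle f,v_0^{(q)}\rangle|\le C\|f\|_2 .$$
By (2.2) and (S.1), $\alpha\le C\|f\|_2$ and $\|f'\|_1\le C\|f\|_2$. Applying (S.13) to multiples of the positive and negative parts of $w$ proves (c).

*Step 2: variances.* Put $\Lambda(u)=\sum_{j\ge1}\lambda_ju_j^2$. For bounded $w$,
$$\operatorname{Var}\langle Z^2,w\rangle=4\theta_0^2\Lambda(w)+2\sum_{i\ge1}\lambda_i\Lambda(w\varphi_i)\le4a^2\|w\|_2^2. \tag{S.14}$$
Let $w_l(x)=v_0(Nx-l+1)$ for $l=1,\dots,N$. Let $u$ be either $w_l$, or $w_l\varphi_i$ with $1/\gamma\le i\le2/\gamma$. Because $i\ge N$, we have $\|u\|_2^2\ge c/N$. Also $u_0^2\le\|u\|_2^2/N$ and $\|u'\|_2^2\le C/(\gamma^2N)$. Keeping the frequencies $1\le j\le B/\gamma$, for a large constant $B$, gives
$$\Lambda(u)\ge\lambda e^{-B}\big(\|u\|_2^2-u_0^2-\gamma^2B^{-2}\|u'\|_2^2\big)\ge c\lambda/N .$$
The sum of $\lambda_i$ over the stated range is at least $c\lambda/\gamma$. The identity in (S.14) therefore yields
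$$\operatorname{Var}\langle Z^2,w_l\rangle\ge ca^2/N. \tag{S.15}$$

*Step 3: a set of typical paths.* Let $F(Z)=\sum_l|\langle Z^2-g,w_l\rangle|$. A polynomial $\xi$ of degree two in Gaussian variables satisfies $(E\xi^4)^{1/4}\le3(E\xi^2)^{1/2}$ (Janson (1997), Chapter 5). Hölder's inequality then gives $(E\xi^2)^{1/2}\le9E|\xi|$. Consequently $EF\ge ca\sqrt N$ by (S.15), and $(EF^2)^{1/2}\le9EF$. The Paley–Zygmund inequality gives $\Pr(F\ge EF/2)\ge1/324$.

Divide $[0,1]$ into $AN$ equal cells. For $x$ in the cell with left endpoint $t$, put
$$e_Z(x)=\int_t^x(x-y)^{q-1}\{Z^2(y)-EZ^2(y)\}\,dy .$$
By (S.14), $E\|e_Z\|_n^2\le4a^2(AN)^{1-2q}$. By Markov's inequality, there are constants $c_1,C$ such that the set $\mathcal T$ of paths $z$ with
$$F(z)\ge c_1a\sqrt N,\qquad\|z\|_2^2\le CS,\qquad\|e_z\|_n\le Ca(AN)^{1/2-q}$$
has probability at least $1/400$.

*Step 4: enlargement.* Borell's (1975) inequality says that enlarging a set of Gaussian measure $p$ by the Cameron–Martin ball of radius $t$ gives measure at least $\Phi\{\Phi^{-1}(p)+t\}$. Take $t=\eta_0\sqrt N$ with $0<\eta_0\le1$. With probability at least $1-e^{-\eta_0^2N/4}$, there is $z\in\mathcal T$ with $\|Z-z\|_2\le\eta_0\sqrt{\lambda N}$. Since $\lambda N\le2S$,
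$$\|Z^2-z^2\|_1\le C\eta_0a\sqrt N. \tag{S.16}$$
The $w_l$ have disjoint supports, so $|F(Z)-F(z)|\le\|Z^2-z^2\|_1$. Fix $\eta_0$ so small that $F(Z)\ge c_1a\sqrt N/2$. Integration by parts gives $F(Z)\le CN^q\|f-f_0\|_1$. Hence
$$aN^{1/2-q}\le C\|f-f_0\|_2. \tag{S.17}$$

Write $Z^2=S+(z^2-EZ^2)+U$. By (S.12) and (S.16), $\|U\|_1\le Ca\sqrt N$. The $q$-fold integral of $S$ is a polynomial. That of $z^2-EZ^2$ differs from its cellwise Taylor polynomial of degree $q-1$ by $e_z$. Refine the cells into at most $2AN$ intervals, each with $\int|U|\le\|U\|_1/(AN)$. On these intervals, the Taylor remainder of the $q$-fold integral of $U$ is at most $\|U\|_1(AN)^{-q}$. Thus
$$\operatorname{dist}_n\{f,\mathcal P(2AN)\}\le CA^{-1/2}aN^{1/2-q},$$
and (S.17) completes the proof of (b). ∎

### S5. Proofs of the theorems

In each proof,
$$h=n^{-1/(2r+1)},\qquad D=h^{-1}(\log n)^2,\qquad\text{so that}\quad\sqrt{D/n}=h^r\log n .$$

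**Proof of Theorem 1.** Take $r=q$ and $G=\chi_h*g$. The function $v=T(g-\int_0^1g)$ extends to a 2-periodic $C^q$ function whose $q$th derivative is the even extension of $g-\int_0^1g$. This extension of $v$ is even when $q=2$. So $T(G-g)$ is the centered version of $\chi_h*v-v$. Taylor's formula and the symmetry of $\chi_h$ give $\|T(G-g)\|_\infty\le Ch^q$. Lemmas 2 and 3, applied to
$$f_*=\beta_0+\alpha_0(x-\tfrac12)+TG, \tag{S.18}$$
give (S.3) for every design.

Let $p$ be the piecewise Taylor polynomial of $f_0$, of degree $q-1$, on $m=\lceil1/h\rceil$ equal cells. Then $\|f_0-p\|_\infty\le Lh^q$. The function $u=f-p$ is monotone or convex on each cell. Hence $[0,1]$ splits into at most $4m$ intervals on which $u$ has one sign and $|u|$ is monotone.

Put $u_{\max}=\max_i|u(x_i)|\le\sqrt n\|u\|_n$. Keeping the sign, round $|u|$ down to the set consisting of $0$ and the numbers $u_{\max}(4/5)^l$, $0\le l\le\lceil5\log n\rceil$. The result is a step function with at most $Cm\log n$ pieces. Its error at each design point is at most $|u|/5+u_{\max}/n$. Therefore
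$$\operatorname{dist}_n\{f,\mathcal P(\lceil Cm\log n\rceil)\}\le\tfrac12\|f-f_0\|_n+Lh^q .$$
Lemma 1(b) applies with $d=CD$, which proves the first assertion.

For random covariates, with probability tending to one, $Q(I)\le2Q_n(I)+C(\log n)/n$ for all intervals $I$. This follows from the quantile transformation and Chernoff's bound for intervals whose endpoints are multiples of $1/n$. Each set $\{u^2>t\}$ is a union of at most $4m$ disjoint intervals. Integrating over $t\in(0,1)$ gives
$$\int\min(u^2,1)\,dQ\le2\|u\|_n^2+Cm(\log n)/n .$$
The squared Hellinger distance is at most $C\int\min\{(f-f_0)^2,1\}\,dQ+C(\sigma-\sigma_0)^2$. The second assertion now follows from the first, applied conditionally on the design. ∎

**Proof of Theorem 2.** Put $\delta=n^{-1/2}\log n$. Divide $[0,1]$ into equal cells of length between $\delta^2$ and $2\delta^2$. On each cell, $\sup|u|\le\inf|u|+\int|u'|$. Condition D therefore gives
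$$\|u\|_n\le C(\|u\|_2+\delta\|u'\|_1),\qquad\|u\|_2\le C(\|u\|_n+\delta\|u'\|_1). \tag{S.19}$$
Take $G$ from Lemma 4 and $f_*$ from (S.18). By (S.1) and (S.19), $\|f_*-f_0\|_n\le C(h^r+\delta)$. Lemmas 2 and 3 give (S.3), with $C_0$ uniform over the class.

Let $N=\lceil B_0D\rceil$. For a large constant $B_0$, the applicable conclusion (a) or (b) of Lemma 6 holds outside an event of prior probability at most $e^{-C_1D}$. We claim that it implies
$$\|f'-f_0'\|_1\le C(1+K\|f-f_0\|_2). \tag{S.20}$$
This is immediate in case (b). In case (a), define $\tilde f_0\in V_K$ by replacing $g$ with its $K$th partial sum. By (S.1), $\|\tilde f_0-f_0\|_2\le C/K$ and $\|\tilde f_0'\|_1\le C$. Lemma 5(a), applied to $\tilde f-\tilde f_0$, gives (S.20).

Since $r\ge1$, we have $K\delta\to0$. So (S.19) and (S.20) imply
$$\|f-f_0\|_2\le C(\|f-f_0\|_n+\delta). \tag{S.21}$$
Let $\mathcal V$ consist of $V_K$ and the subspaces covering $\mathcal P(2AN)$. For a large constant $A$, Lemma 6 and (S.21) give (S.4) in both cases, with $d=CN\log n$. Since $\sqrt{d/n}\le Ch^r(\log n)^{3/2}$, Lemma 1(b) gives the bounds on $\|f-f_0\|_n$ and $|\sigma-\sigma_0|$. The bound on $\|f-f_0\|_2$ follows from (S.21) and Lemma 1(a). ∎

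**Proof of Theorem 3.** We keep the notation of the last proof. In case (a) of the theorem, $f_0\in\mathcal F_1^{q+2}(L)$ for some $L$. In case (b), take $f_{0n}=Tg^{[K]}$, with $a_0$ so small that $Tg^{[K]}\in\mathcal F_2^s(L)$ for all $K\ge2$. In both cases (S.3) holds for the stated $r$, with $C_0$ independent of $K$ and $B_0$.

The function $g$ is not constant. Choose a smooth $w$, compactly supported in $(0,1)$, with $\int w=0$ and $\langle g,w\rangle=1$. In case (b), one $w$ serves for all $K$. Take $\eta=1/(2L)$ in Lemma 6(c). Choose $B_0$ so large that all applicable conclusions of Lemma 6 hold outside an event of prior probability at most $e^{-C_1D}$. By Lemma 1(a), this event may be ignored.

If $\gamma\le1/N$, then
$$1=\langle g-Z^2,w\rangle+\langle Z^2,w\rangle\le(\|w^{(q)}\|_2+\eta)\|f-f_0\|_2+\tfrac12 ,$$
so $\|f-f_0\|_2\ge c$. If $\gamma>1/N$, then Lemma 6(a) and Lemma 5(b) or (c) give
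$$\|f-f_0\|_2\ge cK^{-r}-n^{-2}(L+\|f-f_0\|_2).$$
Now $K^{-r}$ has exact order $h^r(\log n)^{-3r}$, and $\delta=o(K^{-r})$. Thus $\|f-f_0\|_2\ge cK^{-r}$ for all $\gamma$. By (S.21), the same bound holds for $\|f-f_0\|_n$ with a smaller constant. ∎

**Proof of Theorem 4.** Take $r=s$, and put $\Delta_m(x)=m^{-2}+m^{-1}\{x(1-x)\}^{1/2}$. We use three classical results.

1. *Pointwise shape-preserving approximation* (Kopotun et al. (2011), Section 8). Let $q\in\{1,2\}$, let $l\ge q$ be an integer, and let $f_0\in C^l$ with $f_0^{(q)}\ge0$. For every $m>l$ there is a polynomial $p_m$ of degree at most $m$ with $p_m^{(q)}\ge0$ and $|f_0-p_m|\le C(l)\Delta_m^l\,\omega(f_0^{(l)},\Delta_m)$ on $[0,1]$. Here $\omega$ is the modulus of continuity.
2. *Dzyadyk's inequality* (DeVore and Lorentz (1993), Chapter 8). If $p$ has degree at most $m$ and $|p|\le\Delta_m^s$ on $[0,1]$, then $|p^{(\nu)}|\le C(s,\nu)\Delta_m^{s-\nu}$ there.
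3. *The Fejér–Riesz theorem* (Szegő (1975), Section 1.2). A nonnegative cosine polynomial of degree at most $m$ equals $|\sum_{j=0}^m\theta_j^*e^{\mathrm ijt}|^2$ for some real $\theta_j^*$.

The first result, with $l=\lfloor s\rfloor$, gives $|f_0-p_m|\le C\Delta_m^s$. The second then gives
$$|p_{2m}^{(\nu)}-p_m^{(\nu)}|\le C\Delta_m^{s-\nu},\qquad\nu\le q. \tag{S.22}$$
Let $m\in[1/h,2/h]$ be a power of two. Sum (S.22) with $\nu=q$ over the powers of two from a fixed degree up to $m$. This gives $\|p_m^{(q)}\|_\infty\le C\log n$. If $q=2$, also sum it with $\nu=1$ from $m$ to infinity. That series converges uniformly, and gives
$$|p_m'(0)-f_0'(0)|\le Cm^{-2(s-1)}\le Cm^{-s}.$$
Hence $f_*=\beta_0+\alpha_0(x-\frac12)+Tp_m^{(q)}$ satisfies $\|f_*-f_0\|_\infty\le Ch^s$.

Apply the third result to $p_m^{(q)}\{(1-\cos t)/2\}$, changing the overall sign so that $\theta_0^*\ge0$. Then $f_*$ belongs to model (3.1), and Parseval's identity gives $\sum_j\theta_j^{*2}e^{2jh}\le e^4\|p_m^{(q)}\|_\infty\le C\log n$. Lemma 2 gives (S.3) for $\Pi^*$.

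Finally, let $N=\lceil B_0D\rceil$ and $J=\lceil10N\log n\rceil$. Under $\Pi^*$, outside an event of probability at most $e^{-cN}$, either $\sigma>4\sigma_0$, or $\gamma>1/N$, $\tau^2\le n$, and $\theta_0^2\le n$. In the latter case, (S.10) with $m=0$ gives $|\theta|^2\le n^2$, and (S.11) holds, again outside an event of probability at most $e^{-cN}$. By (S.2), truncating the series in (3.1) at $J$ then changes $f$ by at most $Cn^{-3}$. The truncated function is an algebraic polynomial of degree at most $J+q$. For large $B_0$, Lemma 1(b) applies to this single subspace with $d=J+q+1\le Ch^{-1}(\log n)^3$. ∎
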